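\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\Reg}{\mathfrak{R}_T^{\natural}}

\begin{document}

\title{Bandit problems with decreasing fidelity rewards: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{loyalty points} model of Lugosi, Pike-Burke and Savalle, each of $K$ arms pays an adversarial base reward, plus a known bonus determined by how often the arm has been played. Those authors showed that for nonincreasing bonuses, the \emph{mean regret} over $T$ rounds can be kept to $O(K\sqrt{T\log T})$. Their proof aggregates a cover of the probability simplex. We give a short, self-contained proof with no cover and no tail inequality. The policy is EXP3 on the $K$ arms, where an arm drawn with probability $q$ is credited with its fidelity function evaluated at $Tq$. Its mean regret is at most $\sqrt{KT}+2\sqrt{2KT\log K}$, which is always smaller than the original bound. The same argument shows that the minimax rate is $\sqrt{KT}$.
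\end{abstract}

\section{Introduction}

Imagine a commuter who chooses among several taxi companies every morning. The quality of the service changes unpredictably from day to day, and is seen only for the company that was chosen. Each company also advertises a discount that is generous on the first rides and then tapers off. The commuter does best by dividing the year's rides among the companies, and the right division depends on qualities that have yet to be learned.

\citet{LPS} formalized such problems as bandits with \emph{fidelity rewards}. Our example is their adversarial loyalty points model with decreasing fidelity rewards. The player is compared with the best division of the $T$ plays among the $K$ arms, and the shortfall is called the mean regret. Their paper treats several models. Its central positive result, Theorem~3,\footnote{Numbering and comparisons refer to the arXiv version of that paper.} is that in this model the player can guarantee a mean regret of at most
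\begin{equation}
\label{eq:old}
(K+1)\sqrt{2T}\left(\frac12\sqrt{\log(K+1)}+1+\sqrt{\log\frac{\sqrt{2T}}{K+1}}\right).
\end{equation}
To prove it, they cover the simplex by a net whose size is exponential in $K$, treat each point of the net as an expert, and analyze a variant of EXP4. They leave open the construction of a computationally efficient policy with the same dependence on $K$ (their Remark~2).

We prove this guarantee under the same assumptions, constants included, by exhibiting a different and simpler policy. (We do not reanalyze their forecaster.) The idea is as follows. If an arm were drawn with its present probability $q$ in every round, it would be played about $Tq$ times. The marginal value of playing it more is therefore its fidelity reward at $Tq$, whatever its present count may be. With this value in place of the bonus actually paid, the problem becomes an ordinary $K$-armed bandit problem. The resulting policy also settles the question about efficiency. Table~\ref{tab:summary} compares the results.

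\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
 & Mean regret & Weights maintained \\
\midrule
\citet{LPS} & $O(K\sqrt{T\log T})$ & one per point of a cover of the simplex \\
Theorem~\ref{thm:main} & $O(\sqrt{KT\log K})$ & one per arm \\
Theorem~\ref{thm:minimax} & $O(\sqrt{KT})$ & one per arm \\
\bottomrule
\end{tabular}
\caption{Bounds for adversarial loyalty points bandits with nonincreasing fidelity rewards.}
\label{tab:summary}
\end{table}

\subsection{Related work}

The closest work is \citet{LPS}, and we know of no other proof of their theorem. We keep two of their ideas: interpolating the cumulative fidelity reward by a concave function, and comparing the number of plays of an arm with the sum of its sampling probabilities.

The other ingredients are classical. EXP3 is due to \citet{ACFS}. We use its version with losses and no forced exploration, and reproduce the standard analysis (see \citealp[Theorem~3.1]{BC}). Feeding gradients to an algorithm designed for linear objectives is a basic device of online convex optimization \citep{KW,Z}, and our policy may be viewed as a stochastic exponentiated gradient method.

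Concave objectives of the frequencies of the arms have been treated by gradient methods in \emph{stochastic} bandits by \citet{AD}, \citet{BP} and \citet{FBP}. For pure exploration, \citet{M} runs entropic mirror ascent on the sampling proportions and tracks their cumulative sum. Our contribution is the observation that linearizing at the current sampling distribution reduces the adversarial fidelity problem to the classical one.

\section{Problem setup}

There are $K\ge2$ arms, indexed by $[K]=\{1,\dots,K\}$, and $T\ge1$ rounds. The base rewards $X_{t,j}\in[0,1]$ are arbitrary, fixed in advance, and unknown to the player. Arm $j$ has a nonincreasing fidelity function $f_j:\{0,1,2,\dots\}\to[0,1]$. The player knows $T$ and $f_1,\dots,f_K$.

In round $t$, a policy $\pi$ computes a probability vector $\bq_t=(q_{t,1},\dots,q_{t,K})$ from its past observations, draws an arm $J_t$ from $\bq_t$, and observes $X_{t,J_t}$. With $N_{t,j}=\sum_{s\le t}\one_{\{J_s=j\}}$, its total reward is
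\[
S_T=\sum_{t=1}^T\bigl(X_{t,J_t}+f_{J_t}(N_{t-1,J_t})\bigr).
\]

\subsection{Mean regret}

Let $\wh\mu_j=\frac1T\sum_{t=1}^TX_{t,j}$ and $F_j(n)=\sum_{m=1}^nf_j(m)$. A \emph{type} is a vector $\bN=(N_1,\dots,N_K)$ of nonnegative integers with sum $T$. The mean regret of $\pi$ is
\[
\Reg(\pi)=\max_{\bN}\sum_{j=1}^K\bigl(N_j\wh\mu_j+F_j(N_j)\bigr)-\E S_T ,
\]
where the maximum is over all types. Since $f_j(m-1)\ge f_j(m)$, we have
\begin{equation}
\label{eq:reward}
S_T\ge\sum_{t=1}^TX_{t,J_t}+\sum_{j=1}^KF_j(N_{T,j}).
\end{equation}
We use nothing else about $S_T$. The results therefore also hold under the convention that the $m$-th play of arm $j$ earns $f_j(m)$, which makes \eqref{eq:reward} an equality.

\subsection{Fidelity reward functions}

For real $x\ge0$, put $f_j(x)=f_j(\lceil x\rceil)$ and $F_j(x)=\int_0^xf_j(u)\,du$. This agrees with the earlier definitions at the integers. Because $f_j$ is nonincreasing,
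\begin{equation}
\label{eq:tangent}
F_j(y)-F_j(x)=\int_x^yf_j(u)\,du\le(y-x)f_j(x)\qquad\text{for all }x,y\ge0,
\end{equation}
whichever of $x$ and $y$ is the larger.

\section{Loyalty points model: decreasing fidelity rewards}

\subsection{Minimizing the mean regret}

We assign to arm $j$ in round $t$ the loss
\[
\ell_{t,j}=2-X_{t,j}-f_j(Tq_{t,j})\in[0,2].
\]
These losses are determined before $J_t$ is drawn, and the player can compute $\ell_{t,J_t}$ afterwards. The policy, given in Figure~\ref{alg:exp3}, runs EXP3 on them.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.85\textwidth}{
\textbf{Input:} horizon $T$, learning rate $\eta>0$.\\
\textbf{Initialize:} $q_{1,j}=1/K$ for all $j\in[K]$.\\
\textbf{For} $t=1,\dots,T$:
\begin{enumerate}
\item Draw $J_t$ from $\bq_t$ and observe $X_{t,J_t}$.
\item Set $\wh\ell_{t,j}=\one_{\{J_t=j\}}\,\ell_{t,j}/q_{t,j}$ for all $j\in[K]$.
\item Set $q_{t+1,j}=q_{t,j}e^{-\eta\wh\ell_{t,j}}/Z_t$, where $Z_t=\sum_{i=1}^Kq_{t,i}e^{-\eta\wh\ell_{t,i}}$.
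\end{enumerate}
}}
\caption{EXP3 with the fidelity reward evaluated at $Tq_{t,j}$.}
\label{alg:exp3}
\end{figure}

\begin{theorem}
\label{thm:main}
For all nonincreasing fidelity functions and all base rewards, the policy $\pi$ of Figure~\ref{alg:exp3} with $\eta=\sqrt{\log K/(2KT)}$ satisfies
\[
\Reg(\pi)\le\sqrt{KT}+2\sqrt{2KT\log K}.
\]
This is smaller than \eqref{eq:old} whenever \eqref{eq:old} is defined, that is, whenever $\sqrt{2T}\ge K+1$.
\end{theorem}

\begin{proof}
We first reduce the mean regret to the regret against a single arm. Let $\bN$ be a type attaining the maximum in the definition of $\Reg(\pi)$, and note that it is not random. Apply \eqref{eq:tangent} from $N_{T,j}$ to $Tq_{t,j}$, and again from $Tq_{t,j}$ to $N_j$:
\[
F_j(N_j)-F_j(N_{T,j})\le(Tq_{t,j}-N_{T,j})f_j(N_{T,j})+(N_j-Tq_{t,j})f_j(Tq_{t,j}).
\]
Average over $t$ and write $D_j=\sum_{t=1}^Tq_{t,j}-N_{T,j}$. As $0\le f_j\le1$, we get
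\begin{equation}
\label{eq:average}
F_j(N_j)-F_j(N_{T,j})\le|D_j|+\sum_{t=1}^T\Bigl(\frac{N_j}{T}-q_{t,j}\Bigr)f_j(Tq_{t,j}).
\end{equation}
The variable $D_j$ is the sum of the martingale differences $q_{t,j}-\one_{\{J_t=j\}}$, whose conditional variances are at most $q_{t,j}$. Hence $\sum_j\E D_j^2\le T$, and $\sum_j\E|D_j|\le\sqrt{KT}$ by the Cauchy--Schwarz inequality. Combining \eqref{eq:reward} and \eqref{eq:average} with $\E X_{t,J_t}=\E\sum_jq_{t,j}X_{t,j}$ gives
\begin{align}
\Reg(\pi)
&\le\sqrt{KT}+\E\sum_{t=1}^T\sum_{j=1}^K\Bigl(\frac{N_j}{T}-q_{t,j}\Bigr)\bigl(X_{t,j}+f_j(Tq_{t,j})\bigr)\notag\\
&\le\sqrt{KT}+\max_{j\in[K]}\E\sum_{t=1}^T(\ell_{t,J_t}-\ell_{t,j}).
\label{eq:reduction}
\end{align}
The second line holds because the last factor in the first line is $2-\ell_{t,j}$, both $\bN/T$ and $\bq_t$ are probability vectors, and $\E\sum_jq_{t,j}\ell_{t,j}=\E\ell_{t,J_t}$.

What remains is the usual bound for EXP3. By $\log z\le z-1$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
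\[
\log Z_t\le q_{t,J_t}\bigl(e^{-\eta\ell_{t,J_t}/q_{t,J_t}}-1\bigr)\le-\eta\ell_{t,J_t}+\frac{2\eta^2}{q_{t,J_t}}.
\]
So, for every arm $j$,
\[
\log K\ge\log\frac{q_{T+1,j}}{q_{1,j}}
=-\sum_{t=1}^T\bigl(\eta\wh\ell_{t,j}+\log Z_t\bigr)
\ge\sum_{t=1}^T\Bigl(\eta(\ell_{t,J_t}-\wh\ell_{t,j})-\frac{2\eta^2}{q_{t,J_t}}\Bigr).
\]
Given $J_1,\dots,J_{t-1}$, the mean of $\wh\ell_{t,j}$ is $\ell_{t,j}$ and the mean of $1/q_{t,J_t}$ is $K$. Therefore
\[
\E\sum_{t=1}^T(\ell_{t,J_t}-\ell_{t,j})\le\frac{\log K}{\eta}+2\eta KT=2\sqrt{2KT\log K},
\]
and \eqref{eq:reduction} gives the stated bound.

To compare it with \eqref{eq:old}, divide both by $\sqrt{2T}$. Since $\log K\le K/e$ and $\log(K+1)>1$,
\[
\sqrt{K/2}+2\sqrt{K\log K}\le\frac{K+2}{4}+\frac{5K}{4}<\frac32(K+1)<(K+1)\Bigl(\frac12\sqrt{\log(K+1)}+1\Bigr).\qedhere
\]
\end{proof}

\begin{remark}
The original proof needs a net because its objective is concave, so the best comparator may lie anywhere in the simplex. The sum in \eqref{eq:average} is affine in $\bN$, so it is enough to compete with the $K$ vertices. This removes the net, the volumetric estimate of its size, the discretization error, and the second-moment calculation for mixtures of experts. A variance computation replaces the Hoeffding--Azuma inequality, the union bound and the tail integration.
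\end{remark}

\begin{remark}
Small regret with respect to the rewards actually on offer would not suffice. Let $K=2$ and let $T$ be even. Take $f_1(n)=\one_{\{n\le T/2\}}$, $f_2\equiv0$, $X_{t,1}=0$ and $X_{t,2}=\frac12\one_{\{t\le T/2\}}$. A player who always chooses arm~1 collects the best available reward in every round, and earns $T/2+1$. Yet the type $(T/2,T/2)$ has value $5T/8$, so the mean regret is at least $T/8-1$.
\end{remark}

\subsection{The minimax rate}

The derivation of \eqref{eq:reduction} did not use the update rule, so that inequality holds for every policy. Together with two published bounds for ordinary bandits, it determines the optimal order of the mean regret. Neither bound was needed for Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:minimax}
For all nonincreasing fidelity functions there is a policy $\pi$ such that, for all base rewards,
\[
\Reg(\pi)\le(1+4\sqrt2)\sqrt{KT}.
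\]
Conversely, if $T\ge K$ and all $f_j\equiv0$, then every policy has $\Reg(\pi)\ge\sqrt{KT}/20$ for some base rewards.
\end{theorem}

\begin{proof}
\citet{ABL} (Theorem~4 of the arXiv version, with $m=1$ and $q=2$) give a $K$-armed bandit strategy with the following guarantee. If each loss vector $z_t\in[0,1]^K$ is a function of the play before round $t$, then
\[
\max_{j\in[K]}\E\sum_{t=1}^T(z_{t,J_t}-z_{t,j})\le2\sqrt{2KT}.
\]
The strategy's distribution $\bq_t$ is itself a function of the earlier play, so we may take $z_{t,j}=\ell_{t,j}/2$. The upper bound then follows from \eqref{eq:reduction}.

When all $f_j\equiv0$, the mean regret is the expected regret against the best single arm. By \citet[Theorem~5.1]{ACFS}, for every policy there are rewards in $[0,1]$ that make this at least $\frac1{20}\min\{\sqrt{KT},T\}$.
\end{proof}

\section{Conclusion}

With nonincreasing fidelity rewards, minimizing the mean regret in the loyalty points model reduces to an ordinary adversarial bandit problem with losses in $[0,2]$, at an additive cost of $\sqrt{KT}$. Like the policy of \citet{LPS}, ours uses both the horizon and the fidelity functions. It may evaluate $f_j$ at counts that the player has not yet reached, so the argument does not cover fidelity functions that must be learned during play.

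\begin{thebibliography}{99}

\bibitem[Agrawal and Devanur(2014)]{AD}
Agrawal, S. and Devanur, N.~R. (2014).
Bandits with concave rewards and convex knapsacks.
In \emph{ACM Conference on Economics and Computation}. arXiv:1402.5758.

\bibitem[Audibert et~al.(2014)]{ABL}
Audibert, J.-Y., Bubeck, S., and Lugosi, G. (2014).
Regret in online combinatorial optimization.
\emph{Mathematics of Operations Research}, 39(1):31--45. arXiv:1204.4710.

\bibitem[Auer et~al.(2002)]{ACFS}
Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R.~E. (2002).
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77.

\bibitem[Berthet and Perchet(2017)]{BP}
Berthet, Q. and Perchet, V. (2017).
Fast rates for bandit optimization with upper-confidence Frank--Wolfe.
In \emph{Advances in Neural Information Processing Systems}. arXiv:1702.06917.

\bibitem[Bubeck and Cesa-Bianchi(2012)]{BC}
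Bubeck, S. and Cesa-Bianchi, N. (2012).
Regret analysis of stochastic and nonstochastic multi-armed bandit problems.
\emph{Foundations and Trends in Machine Learning}, 5(1):1--122.

\bibitem[Fontaine et~al.(2019)]{FBP}
Fontaine, X., Berthet, Q., and Perchet, V. (2019).
Regularized contextual bandits.
In \emph{International Conference on Artificial Intelligence and Statistics}. arXiv:1810.05065.

\bibitem[Kivinen and Warmuth(1997)]{KW}
Kivinen, J. and Warmuth, M.~K. (1997).
Exponentiated gradient versus gradient descent for linear predictors.
\emph{Information and Computation}, 132(1):1--63.

\bibitem[Lugosi et~al.(2023)]{LPS}
Lugosi, G., Pike-Burke, C., and Savalle, P.-A. (2023).
Bandit problems with fidelity rewards.
\emph{Journal of Machine Learning Research}, 24(328):1--44. arXiv:2111.13026 (2021).

\bibitem[M\'enard(2019)]{M}
M\'enard, P. (2019).
Gradient ascent for active exploration in bandit problems.
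arXiv:1905.08165.

\bibitem[Zinkevich(2003)]{Z}
Zinkevich, M. (2003).
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{International Conference on Machine Learning}.

\end{thebibliography}

\end{document}
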